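\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{convention}{Convention}

\newcommand{\ar}[2]{\langle\{#1\},#2\rangle}
\newcommand{\inc}{\overline}
\newcommand{\SB}{\mathcal{SB}}
\newcommand{\Sent}{\mathit{Sent}}
\newcommand{\Prem}{\mathit{Prem}}
\newcommand{\Conc}{\mathit{Conc}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Hold}{\mathit{Hold}}
\newcommand{\Thr}{\mathit{Thr}}
\newcommand{\Dfd}{\mathit{Def}}
\newcommand{\sarg}{\mathit{Arg}_s}
\newcommand{\warg}{\mathit{Arg}_w}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\title{Beyond Saturation: Preferred and Complete Semantics in Structured Bipolar Argumentation}
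\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the structured bipolar argumentation frameworks of M\"uller, Vesic and Yun, a position is either a set of arguments or a set of sentences. They show that the two views correspond in saturated frameworks, and that maximising sentences gives exactly the preferred extensions in strongly saturated ones. For their weak semantics, we prove both results under strictly weaker hypotheses. Our hypothesis for preferred semantics is necessary and sufficient for the result to hold in a framework and in all its expansions that add no new incompatibilities or undercutting sentences. Deciding whether it holds in one given framework is $\Pi_2^p$-complete, and coNP-complete for saturated frameworks. We also answer their open question on complete semantics for a class containing all saturated frameworks. There, the complete extensions come exactly from the weakly adequate sets that contain every sentence they defend, and the weakly coherent extensions are exactly the complete extensions of a graph in which doubts are explicit. An example shows that no such graph exists for unrestricted frameworks. Throughout, frameworks are finite and any self-incompatible sentence has its minimal argument, as it does under saturation.
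\end{abstract}

\noindent Structured Argumentation; Bipolar Argumentation; Doubt; Preferred Semantics; Complete Semantics

\section{Introduction}

Someone who has followed a debate can report where they stand by listing the arguments that convinced them or by listing the statements they now believe. When do the two reports describe the same position? M\"uller, Vesic and Yun \cite{MVY} make this question precise in \emph{structured bipolar argumentation frameworks} (SBAFs). Their \emph{weakly coherent} sets of arguments and \emph{weakly adequate} sets of sentences both allow an agent to refuse a defended argument by doubting a premise.

Two of their results connect these notions with each other and with abstract argumentation \cite{Dung}. In \emph{saturated} SBAFs, the two kinds of set translate into each other. In \emph{strongly saturated} SBAFs, the \emph{confident} argument extensions, obtained by maximising the accepted sentences, are the preferred extensions. They leave open whether weak coherence corresponds in a similar way to complete semantics.

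Saturation asks for arguments of the form ``$s$, since $s$'' wherever sentences conflict. Debates seldom contain such arguments.

\begin{example}\label{ex:bridge}
Some travellers put forward $a_1$: ``The bridge is closed, since the radio says so'', $a_2$: ``The bridge is open, since the map shows traffic on it'', $a_3$: ``We will be late, since the bridge is closed'', and $a_4$: ``Driving is slow, since it is foggy''. Here $a_1$ and $a_2$ attack each other, $a_2$ attacks $a_3$, and $a_1$ supports $a_3$.

An agent who accepts as many sentences as possible has only to choose between ``closed'' and ``open''. The two choices give $\{a_1,a_3,a_4\}$ and $\{a_2,a_4\}$, which are the preferred extensions. Yet the framework is not saturated, so the results above do not apply. Nor do they apply to the debate about a violin that motivates \cite{MVY}.
\end{example}

We replace saturation by the requirement that each conflict be voiced by some argument, where the argument may depend on what else is assumed. This defines \emph{articulate} and \emph{strongly articulate} SBAFs. Our results are for finite SBAFs in which any self-incompatible sentence $s$ has the argument ``$s$, since $s$'', an assumption that every saturated SBAF meets.

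\begin{enumerate}[label=(\arabic*)]
\item The correspondence between weak coherence and weak adequacy extends to articulate SBAFs (Theorem \ref{thm:corr}).
\item Confident and preferred extensions coincide in an SBAF and all its expansions \emph{if and only if} it is strongly articulate (Theorem \ref{thm:pref}). An expansion adds arguments, but no new incompatibilities or undercutting sentences. Strong saturation is preserved by expansions, and our condition is the weakest sufficient condition with this property.
\item For a single SBAF, deciding the coincidence is $\Pi_2^p$-complete. For saturated or articulate SBAFs it is coNP-complete (Theorem \ref{thm:complexity}).
\item In articulate SBAFs, the question about complete semantics has a positive answer in both directions. Complete extensions have a description in terms of sentences (Theorem \ref{thm:trust}), and weak coherence is complete semantics once doubts are added as arguments (Theorem \ref{thm:doubt}).
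\end{enumerate}

Section \ref{sec:pre} recalls SBAFs. Section \ref{sec:art} introduces articulate frameworks and relates their argument and language extensions. Section \ref{sec:int} treats preferred and complete semantics, and Section \ref{sec:rel} discusses earlier work. Proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

An \emph{abstract argumentation framework} (AF) is a finite set $A$ with an attack relation $\to$. A set $E\subseteq A$ \emph{defends} $a$ if it attacks every attacker of $a$. It is \emph{admissible} if it attacks none of its members and defends all of them. An admissible set is \emph{complete} if it contains everything it defends, and \emph{preferred} if it is maximal among admissible sets. We use Dung's fundamental lemma \cite{Dung}: if $E$ is admissible and defends $a$, then $E\cup\{a\}$ is admissible. In particular, preferred extensions are complete.

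The next three definitions are from \cite{MVY}.

\begin{definition}[SBAF]
An argument is a pair $a=\langle\Prem(a),\Conc(a)\rangle$ of a finite non-empty set of sentences and a sentence. Put $\Sent(a)=\Prem(a)\cup\{\Conc(a)\}$, and extend $\Sent$ and $\Conc$ to sets of arguments. The minimal argument for $s$ is $m_s=\ar{s}{s}$.

An SBAF $\SB$ consists of a finite set $A$ of arguments, a symmetric incompatibility relation $\perp$ on $V=\Sent(A)$, and a set $U(a)\subseteq V$ for each $a\in A$, empty when $a$ is minimal. Members of any $U(a)$ are called undercutters. We write $\inc{s}=\{t\in V\mid t\perp s\}$. An argument $b$ attacks $a$ if $\Conc(b)$ belongs to the set of threats
\[\Thr(a)=U(a)\cup\bigcup_{s\in\Sent(a)}\inc{s}.\]
A set $E\subseteq A$ supports $a$ if $\Prem(a)\subseteq\Sent(E)$.
\end{definition}

In \cite{MVY}, $U(a)$ consists of the sentences of $V$ that are incompatible with a name $n(a)$ of $a$. The semantics use names only through these sets. Conversely, any choice of the sets is realised by taking new names outside $V$.

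A set $S\subseteq V$ is \emph{compatible} if there are no $s,t\in S$ with $s\perp t$.

\begin{definition}[Argument Sets]
For compatible $S$, let
\begin{align*}
\sarg(S)&=\{a\in A\mid \Prem(a)\subseteq S,\ U(a)\cap S=\emptyset\},\\
\Hold(S)&=\{a\in A\mid \Sent(a)\subseteq S,\ U(a)\cap S=\emptyset\}.
\end{align*}
Let $\Init(S)$ be the largest admissible subset of $\Hold(S)$. The weak argument set $\warg(S)$ is the least fixpoint containing $\Init(S)$ of the map $R^S(E)=\{a\in\sarg(S)\mid E\text{ defends }a\}$.
\end{definition}

Both $\Init(S)$ and $\warg(S)$ are well defined \cite[Proposition 3]{MVY}.

\begin{definition}[Extensions]
An admissible set $E$ is weakly coherent if it contains every $a$ that it supports and defends and for which $U(a)\cap\Sent(E)=\emptyset$. Dropping the words ``and defends'' defines strong coherence.

A compatible set $S$ is weakly adequate if $\Sent(\warg(S))\subseteq S$. It is strongly adequate if $\Sent(\sarg(S))\subseteq S$ and $\sarg(S)$ defends all its members.

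A confident language extension is a maximal weakly adequate set. A confident argument extension is a weakly coherent set of the form $\warg(S)$, where $S$ is a confident language extension.
\end{definition}

We use ``confident'' only for the weak semantics. An SBAF is \emph{saturated} if $m_u\in A$ for every undercutter $u$, and $m_s\in A$ or $m_t\in A$ whenever $s\perp t$. It is \emph{strongly saturated} if this holds with ``and'' in place of ``or''. The results we improve are the following \cite[Propositions 7, 10 and 11]{MVY}.
\begin{itemize}
\item In a saturated SBAF, $\warg$ maps weakly adequate sets to weakly coherent sets, $\Sent$ maps weakly coherent sets to weakly adequate sets, and every preferred extension is confident.
\item In a strongly saturated SBAF, every confident argument extension is preferred.
\end{itemize}

\begin{convention}
From now on, $m_s\in A$ whenever $s\perp s$. This is vacuous if $\perp$ is irreflexive, and it holds in every saturated SBAF.
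\end{convention}

\section{Articulate Structured Bipolar Argumentation}\label{sec:art}

We first define the new classes of frameworks and then compare their two kinds of extension.

\subsection{Frameworks}

An argument $a$ \emph{survives} a set $X\subseteq V$ if $\Thr(a)\cap X=\emptyset$. Thus $a$ survives $\Conc(E)$ exactly when $E$ does not attack $a$. A \emph{world} is a maximal compatible subset of $V$.

The minimal argument $m_s$ is useful because it survives every set that does not contradict $s$. It is enough, however, that each relevant set is survived by some suitable argument.

\begin{definition}[Articulate SBAFs]
Consider the following conditions.
\begin{description}
\item[(A1)] If $s\perp t$ and $X$ is a compatible set disjoint from $\inc{s}\cup\inc{t}$, then some argument with conclusion in $\inc{s}\cup\inc{t}$ survives $X$.
\item[(A2)] If $u$ is an undercutter and $X$ is a compatible set disjoint from $\inc{u}\cup\{u\}$, then some argument with conclusion $u$ survives $X$.
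\item[(A3)] If $W$ is a world and $t\in V\setminus W$ is not self-incompatible, then some argument in $\Init(W)$ has its conclusion in $\inc{t}$.
\end{description}
An SBAF is articulate if it satisfies (A1) and (A2), and strongly articulate if it satisfies (A2) and (A3).
\end{definition}

When $\perp$ is irreflexive, $\Init(W)$ may be replaced by $\Hold(W)$ in (A3). Indeed, every attacker of $\Hold(W)$ has its conclusion outside $W$, so the modified condition makes $\Hold(W)$ admissible. In this case none of the three conditions refers to admissibility.

A simple sufficient test uses \emph{anchors}. An anchor for $s$ is an argument $b\in A$ with $\Conc(b)=s$ and $\Thr(b)=\inc{s}$. Minimal arguments are anchors. So is every argument without undercutters whose premises are incompatible with nothing.

We also need to say what it means for a debate to continue over the same points of conflict.

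\begin{definition}[Expansion]
An SBAF $\SB'$ is an expansion of $\SB$ if $A\subseteq A'$, the two frameworks have the same incompatible pairs and the same undercutters, and $U'(a)=U(a)$ for all $a\in A$.
\end{definition}

New arguments may attack, support and be attacked by old ones. They may also use new sentences, which are then compatible with everything. Every SBAF is an expansion of itself, and expansions preserve the Convention and both forms of saturation.

\begin{proposition}\label{prop:classes}
\begin{enumerate}
\item Strongly articulate SBAFs are articulate.
\item Suppose every undercutter has an anchor. If at least one member of each incompatible pair has an anchor, the SBAF is articulate. If both members do, it is strongly articulate. In particular, (strongly) saturated SBAFs are (strongly) articulate.
\item Every expansion of a (strongly) articulate SBAF is (strongly) articulate.
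\end{enumerate}
\end{proposition}

\begin{example}\label{ex:cases}
In Example \ref{ex:bridge}, $a_1$ and $a_2$ are anchors for the only incompatible pair. That SBAF is therefore strongly articulate without being saturated. The same holds for the violin debate of \cite{MVY}.

Anchors are not necessary. Let $p\perp q$ and $s\perp t$, and take the arguments $m_p$, $m_q$, $m_t$, $\ar{p}{s}$ and $\ar{q}{s}$, with no undercutters. The sentence $s$ has no anchor. But every world containing $s$ contains $p$ or $q$, so one of the two arguments for $s$ holds in it. The SBAF is strongly articulate.
\end{example}

\subsection{Semantics}

\begin{theorem}\label{thm:corr}
Let $\SB$ be articulate.
\begin{enumerate}
\item If $S$ is weakly adequate, then $\warg(S)$ is weakly coherent.
\item If $E$ is weakly coherent, then $\Sent(E)$ is weakly adequate and $\warg(\Sent(E))=E$.
\item If $E$ is strongly coherent, then $\Sent(E)$ is strongly adequate and $\sarg(\Sent(E))=E$.
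\end{enumerate}
\end{theorem}

The strong analogue of (a), which holds under saturation \cite[Proposition 6]{MVY}, does not extend.

\begin{example}
Take $m_s$, $a=\ar{s}{t}$ and $b=\ar{p}{u}$, with $U(a)=\{u\}$ and no other conflicts. Since $b$ is an anchor for $u$, the SBAF is articulate. The set $S=\{s,u\}$ is strongly adequate, but $\sarg(S)=\{m_s\}$ is not strongly coherent, because it omits $a$.
\end{example}

Theorem \ref{thm:corr} rests on a property that has an exact characterisation. Call an SBAF \emph{aligned} if, for every admissible $E$, the set $\Sent(E)$ is compatible and $E\subseteq\warg(S)$ for every compatible $S\supseteq\Sent(E)$. In an aligned SBAF, an agent can accept the sentences of any admissible position, and loses none of its arguments by consistently accepting more.

\begin{proposition}\label{prop:aligned}
An SBAF is articulate if and only if all its expansions are aligned.
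\end{proposition}

The necessity here concerns alignment. We do not claim that (A2) is necessary for the conclusions of Theorem \ref{thm:corr} alone.

\section{Interpreting Abstract Semantics in SBAFs}\label{sec:int}

\subsection{SBAFs and Preferred Semantics}

We can say exactly which preferred extensions are confident, without assuming articulateness.

\begin{proposition}\label{prop:single}
In any SBAF, a preferred extension $E$ is confident if and only if $E\subseteq\Hold(W)$ for some world $W$. In an articulate SBAF, every preferred extension is confident.
\end{proposition}

Our main result describes when the two families are equal and remain so as the debate continues.

\begin{theorem}\label{thm:pref}
The following are equivalent for an SBAF $\SB$.
\begin{enumerate}[label=(\roman*)]
\item $\SB$ is strongly articulate.
\item In every expansion of $\SB$, the confident language extensions are the worlds, and $\warg$ maps them bijectively onto the preferred extensions.
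\item In every expansion of $\SB$, the confident argument extensions are exactly the preferred extensions.
\end{enumerate}
\end{theorem}

Thus the strongly articulate SBAFs form the largest class, closed under expansions, on which maximising sentences and maximising arguments agree.

\begin{example}
The SBAF with five arguments in Example \ref{ex:cases} has four worlds, and hence four preferred extensions. If $\ar{q}{s}$ is deleted, the SBAF remains saturated, but (A3) fails for the world $\{q,s\}$ and the sentence $t$. This world gives the confident extension $\{m_q\}$. It is not preferred, since $\{m_q,m_t\}$ is admissible.
\end{example}

One may also ask about a single framework, without its expansions. Let \textsc{Coincidence} be the problem of deciding, given $A$, $\perp$ and $U$ as explicit lists, whether the confident argument extensions are exactly the preferred ones.

\begin{theorem}\label{thm:complexity}
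\begin{enumerate}
\item \textsc{Coincidence} is $\Pi_2^p$-complete.
\item It is coNP-complete on saturated SBAFs, and also on SBAFs promised to be articulate.
\item Deciding whether an SBAF is strongly articulate is coNP-complete.
\end{enumerate}
All lower bounds hold with $\perp$ irreflexive.
\end{theorem}

Hence the reference to expansions cannot be removed from Theorem \ref{thm:pref} by choosing another condition of the same complexity. Unless the polynomial hierarchy collapses, no coNP condition characterises coincidence in single frameworks.

\subsection{SBAFs and Complete Semantics}

We turn to the question of a full correspondence between weak coherence and complete semantics \cite[Section 4.1]{MVY}. The two semantics cannot simply be equal. The empty set is always weakly coherent, but it is complete only if every argument is attacked. We therefore describe each semantics in terms of the other.

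\begin{definition}[Trusting Extensions]
A set $E\subseteq A$ defends a sentence $s\in V$ if it attacks every argument with conclusion in $\inc{s}$. Let $\Dfd(E)$ be the set of sentences that $E$ defends. A weakly adequate set $S$ is trusting if $\Dfd(\warg(S))\subseteq S$.
\end{definition}

A trusting agent withholds assent from a sentence only when some argument against it is unanswered.

\begin{theorem}\label{thm:trust}
In an articulate SBAF, the complete extensions are exactly the sets $\warg(S)$ with $S$ trusting. For each complete $E$, the least trusting $S$ with $\warg(S)=E$ is $\Dfd(E)$.
\end{theorem}

For the other direction, we treat a doubt as an attacker that is answered by any argument containing the doubted sentence.

\begin{definition}[Doubt Graph]
The doubt graph of $\SB$ is the AF obtained from $\langle A,\to\rangle$ by adding an argument $d_s$ for each $s\in V$. It attacks itself and every $a$ with $s\in\Prem(a)$, and it is attacked by every $a$ with $s\in\Sent(a)$.

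We call $\SB$ transparent if $U(a)\cap\Sent(E)=\emptyset$ whenever an admissible set $E$ supports and defends an argument $a\notin E$.
\end{definition}

\begin{theorem}\label{thm:doubt}
\begin{enumerate}
\item The weakly coherent extensions of $\SB$ are exactly the complete extensions of its doubt graph if and only if $\SB$ is transparent.
\item Every articulate SBAF, and hence every saturated SBAF, is transparent. So is every SBAF in which no undercutter occurs as a premise.
\item Up to renaming arguments, a family of sets is the family of weakly coherent extensions of a transparent SBAF if and only if it contains $\emptyset$ and is the family of complete extensions of an AF.
\end{enumerate}
\end{theorem}

\begin{example}
In Example \ref{ex:bridge}, the trusting sets contain all uncontested sentences and at most one of ``closed'' and ``open''. They give the complete extensions $\{a_4\}$, $\{a_1,a_3,a_4\}$ and $\{a_2,a_4\}$. In the doubt graph, $a_4$ is attacked by a doubt about the fog, and no other member of $A$ answers this doubt. So $a_4$ becomes optional, and we obtain the six weakly coherent extensions.
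\end{example}

For unrestricted SBAFs, no other construction can take the place of the doubt graph.

\begin{proposition}\label{prop:no}
There is an SBAF whose weakly coherent extensions, ordered by inclusion, are not isomorphic to the complete extensions of any AF.
\end{proposition}

\section{Related Approaches}\label{sec:rel}

\subsection{Structured Argumentation}

The closest work is \cite{MVY}, which builds on M\"uller's thesis \cite{Thesis} and on a workshop paper about preferred semantics \cite{Workshop}. Our proof of Theorem \ref{thm:corr} follows the outline of the proofs in \cite{MVY}, with (A1) and (A2) supplying the counterarguments that minimal arguments supply there. The identities in parts (b) and (c) appear in those proofs for saturated SBAFs. What we add are the weaker hypotheses, the necessity statements, the complexity bounds and the treatment of complete semantics.

Bijections between extensions and maximal consistent sets are familiar in logic-based argumentation. Cayrol \cite{Cayrol} established one for stable semantics, and Vesic \cite{Vesic} studied which attack relations give one. In that setting all arguments are generated from a knowledge base. In Theorem \ref{thm:pref} the notion of attack is fixed, and the question is which arguments must be present. The compatibility requirement in alignment is a version of the consistency postulate of Caminada and Amgoud \cite{CA}.

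For claim-augmented frameworks, Dvo\v{r}\'ak, Gre{\ss}ler, Rapberger and Woltran \cite{DGRW} study the complexity of \emph{concurrence}, which asks whether evaluating arguments and evaluating claims give the same outcome. \textsc{Coincidence} is an analogous problem in which premises and undercutters also count.

\subsection{Abstract Argumentation}

Requiring a property to hold under all expansions is the idea behind strong equivalence \cite{OW}. There it is used to compare two frameworks, whereas we compare two semantics.

Dvo\v{r}\'ak and Woltran \cite{DW} translate admissible into complete semantics by placing each argument in mutual attack with its own self-attacking companion. The doubt graph adapts this device. Its companions belong to sentences and are shared between arguments, so one argument can remove the doubt about another. This is how support becomes defence.

\section{Conclusion}

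For the weak semantics of SBAFs, saturation can be replaced by articulateness. Strong articulateness is exactly what is needed for confident and preferred extensions to agree under all expansions. In articulate frameworks, complete semantics describes agents who accept every sentence they defend, and weak coherence is complete semantics on the doubt graph.

The strong semantics are less well understood. Only one direction of their correspondence extends to articulate frameworks, and we have no exact condition for the other. It also remains to identify natural classes of debates in which strong articulateness can be tested in polynomial time.

\appendix
\section{Proofs}

In this appendix, ``adequate'' means weakly adequate. We use three elementary facts.
\begin{description}
\item[(F1)] If $S$ is compatible, every argument in $\Hold(S)$ survives $S$. So no argument with conclusion in $S$ attacks $\Hold(S)$.
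\item[(F2)] If $E$ and $E'$ are admissible and $E$ does not attack $E'$, then $E\cup E'$ is admissible. Indeed, if $E'$ attacked $E$, then $E$ would attack back.
\item[(F3)] A sentence outside a world $W$ is incompatible with itself or with a member of $W$.
\end{description}

The last assertion of the next lemma is Lemma 9 of \cite{MVY}.

\begin{lemma}\label{lem:adequate}
A compatible set $S$ is adequate if and only if $\Conc(a)\in S$ for every $a\in\sarg(S)$ that $\Init(S)$ defends. In that case $\warg(S)=\Init(S)$.
\end{lemma}
\begin{proof}
Any such $a$ lies in $R^S(\Init(S))\subseteq R^S(\warg(S))=\warg(S)$, so the condition is necessary. Suppose it holds. Then any such $a$ lies in $\Hold(S)$. Since $\Init(S)\cup\{a\}$ is admissible, $a\in\Init(S)$. Thus $R^S(\Init(S))\subseteq\Init(S)$, and the reverse inclusion holds by admissibility. Hence $\warg(S)=\Init(S)\subseteq\Hold(S)$, and $S$ is adequate.
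\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:classes}]
(a) Let $s,t,X$ be as in (A1). If $s\perp s$, then $m_s\in A$ by the Convention. Its conclusion is in $\inc{t}$, and it survives $X$. The case $t\perp t$ is symmetric. Otherwise, take a world $W\supseteq X$. One of $s,t$ lies outside $W$, so (A3) gives an argument in $\Hold(W)$ with conclusion in $\inc{s}\cup\inc{t}$. By (F1), it survives $X$.

(b) An anchor for $s$ survives every set disjoint from $\inc{s}$. This gives (A1) and (A2). For (A3), let $t\notin W$ not be self-incompatible. By (F3) there is $s\in W$ with $s\perp t$. Let $b$ be an anchor for $s$. Then $b$ survives $W$.

No $p\in\Sent(b)$ is self-incompatible. Otherwise $p\in\Thr(b)=\inc{s}$, and so $s\in\inc{p}\subseteq\Thr(b)=\inc{s}$, contrary to $s\in W$. By (F3), $b\in\Hold(W)$. Since $b$ attacks all its attackers, $\{b\}$ is admissible, and $b\in\Init(W)$.

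(c) Let $\SB'$ be an expansion. Old arguments have the same threats in both frameworks, and all threats lie in $V$. So (A1) and (A2) for a set $X'$ in $\SB'$ follow from the same conditions for $X'\cap V$ in $\SB$.

Suppose $\SB$ satisfies (A3). Each world of $\SB'$ has the form $W'=W\cup(V'\setminus V)$, where $W$ is a world of $\SB$. Let $E=\Init(W)$, computed in $\SB$. Since $E\subseteq\Hold'(W')$ and $V'\setminus W'=V\setminus W$, it suffices to show that $E$ is admissible in $\SB'$.

Let $b\in A'$ attack $a\in E$, and put $c=\Conc(b)$. Then $c\in V\setminus W$ by (F1). If $c\perp c$, then $m_c\in A$ also attacks $a$, so $E$ attacks $m_c$, and $\Conc(E)$ meets $\inc{c}$. Otherwise $\Conc(E)$ meets $\inc{c}$ by (A3). In both cases $E$ attacks $b$.
\end{proof}

\begin{lemma}\label{lem:art}
Let $E$ be admissible in an articulate SBAF.
\begin{enumerate}
\item $\Dfd(E)$ is compatible and contains $\Sent(E)$.
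\item If $S\supseteq\Sent(E)$ is compatible and $E$ defends $a$, then $U(a)\cap S=\emptyset$. In particular, $E\subseteq\Init(S)$.
\item If $S\subseteq\Dfd(E)$, then $E$ defends every member of $\Init(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $X=\Conc(E)$. This set is compatible, since $E$ does not attack itself.

(a) An argument whose conclusion is incompatible with a sentence of $E$ attacks $E$, and is therefore attacked by $E$. So $\Sent(E)\subseteq\Dfd(E)$. Suppose $s,t\in\Dfd(E)$ and $s\perp t$. Then $E$ attacks every argument with conclusion in $\inc{s}\cup\inc{t}$. Hence $X$ is disjoint from $\inc{s}\cup\inc{t}$, and no such argument survives $X$. This contradicts (A1).

(b) Suppose $u\in U(a)\cap S$. Then $X\cap\inc{u}=\emptyset$, because $X\subseteq S$. Also $u\notin X$, because $E\cup\{a\}$ is admissible. By (A2), some argument for $u$ survives $X$. It attacks $a$ and is not attacked by $E$, a contradiction. Applying this to the members of $E$ gives $E\subseteq\Hold(S)$, and so $E\subseteq\Init(S)$.

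(c) The set $S$ is compatible by (a). Let $b$ attack $a\in\Init(S)$, and put $c=\Conc(b)$. If $c$ is incompatible with a member of $S$, then $E$ attacks $b$, since $S\subseteq\Dfd(E)$.

Suppose it is not. As $\Sent(a)\subseteq S$, we get $c\in U(a)$, and hence $c\notin S$. By (A2), applied to $S$, some argument for $c$ survives $S$. It attacks $a$ and is not attacked by $\Init(S)$, whose conclusions lie in $S$. This contradicts the admissibility of $\Init(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
(a) By Lemma \ref{lem:adequate}, $E=\warg(S)$ is admissible and $\Sent(E)\subseteq S$. Let $E$ support and defend $a$. Then $\Prem(a)\subseteq S$, and $U(a)\cap S=\emptyset$ by Lemma \ref{lem:art}(b). So $a\in R^S(E)=E$.

(b) Put $S=\Sent(E)$. By Lemma \ref{lem:art}, $S$ is compatible, $E\subseteq\Init(S)$, and $E$ defends all of $\Init(S)$. Weak coherence says that $E$ contains every member of $\sarg(S)$ that it defends. Hence $\Init(S)=E$, and the condition of Lemma \ref{lem:adequate} holds.

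(c) Again $S=\Sent(E)$ is compatible and $E\subseteq\Init(S)\subseteq\sarg(S)$. Strong coherence gives $\sarg(S)\subseteq E$. So $\sarg(S)=E$, which is admissible and has all its sentences in $S$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $X\subseteq V$ be compatible. Consider an expansion that adds the missing arguments $m_x$ for $x\in X$, and one argument $e$ whose conclusion is a new sentence. Suppose $e$ survives $X$, and no argument of $A$ with conclusion in $\Thr(e)$ survives $X$. Then $\{m_x\mid x\in X\}\cup\{e\}$ is admissible in the expansion.
\end{lemma}
\begin{proof}
The set $M=\{m_x\mid x\in X\}$ is admissible, because $X$ is compatible and each $m_x$ attacks all its attackers. No added argument attacks $e$. Every attacker of $e$ in $A$ is attacked by $M$. Now apply the fundamental lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:aligned}]
Expansions of an articulate SBAF are articulate, and hence aligned by Lemma \ref{lem:art}(a) and (b).

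Suppose (A1) fails for $s,t,X$. Apply Lemma \ref{lem:test} to $e=\ar{s,t}{y}$, with $y$ new and $U(e)=\emptyset$. We obtain an admissible set whose sentences are not compatible.

Suppose (A2) fails for $u,X$. Then $u$ is not self-incompatible, since otherwise $m_u\in A$ would survive $X$. Apply Lemma \ref{lem:test} to $e=\ar{y}{y'}$, with $y,y'$ new and distinct and $U(e)=\{u\}$. The set $S=X\cup\{u,y,y'\}$ is compatible and contains the sentences of the resulting admissible set. But $e\notin\sarg(S)$, and so $e\notin\warg(S)$.
\end{proof}

\begin{lemma}\label{lem:pref}
In any SBAF, let $E$ be preferred and let $S\supseteq\Sent(E)$ be compatible. Then $S$ is adequate. If also $E\subseteq\Hold(S)$, then $\warg(S)=E$.
\end{lemma}
\begin{proof}
By (F1), $E$ does not attack $\Init(S)$. By (F2) and the maximality of $E$, we get $\Init(S)\subseteq E$. Every argument defended by $\Init(S)$ is therefore defended by $E$, lies in $E$, and has its conclusion in $S$. By Lemma \ref{lem:adequate}, $S$ is adequate and $\warg(S)=\Init(S)$. If $E\subseteq\Hold(S)$, then $E\subseteq\Init(S)$ as well.
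\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
Let $E\subseteq\Hold(W)$. By Lemma \ref{lem:pref}, $W$ is adequate and $\warg(W)=E$. As a world, $W$ is maximal among adequate sets. The set $E$ is complete and hence weakly coherent, so it is confident.

Conversely, let $E=\warg(S)$ with $S$ confident. Then $E\subseteq\Hold(S)$ by Lemma \ref{lem:adequate}. Every world containing $S$ is adequate by Lemma \ref{lem:pref}, so $S$ is itself a world.

In an articulate SBAF, $\Sent(E)$ extends to a world $W$, and $E\subseteq\Hold(W)$, by Lemma \ref{lem:art}(a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pref}]
\emph{(i) implies (ii).} By Proposition \ref{prop:classes}, it suffices to treat $\SB$ itself, and $\SB$ is articulate. Let $W$ be a world and let $E\supseteq\Init(W)$ be preferred. By Lemma \ref{lem:art}(a), $\Sent(E)$ is compatible. A sentence in $\Sent(E)\setminus W$ would thus not be self-incompatible, and by (A3) it would be incompatible with a conclusion of $E$. So $\Sent(E)\subseteq W$. By Lemmas \ref{lem:art}(b) and \ref{lem:pref}, $W$ is adequate and $\warg(W)=\Init(W)=E$.

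Since all worlds are adequate, they are exactly the confident language extensions. We have shown that $\warg$ maps them to preferred extensions, and it is onto by Proposition \ref{prop:single}. For distinct worlds $W_1,W_2$, choose $t\in W_2\setminus W_1$. By (A3), some member of $\Init(W_1)$ has its conclusion in $\inc{t}$, hence outside $W_2$. So $\Init(W_1)\neq\Init(W_2)$.

\emph{(ii) implies (iii),} because preferred extensions are weakly coherent.

\emph{(iii) implies (A3).} Suppose (A3) fails for $W$ and $t$. Take a new sentence $y$. Expand $\SB$ by $m_t$, if it is missing, and by the arguments
\[b_w=\ar{t,y}{w},\qquad U(b_w)=\emptyset\qquad(w\in W).\]
Here $W\neq\emptyset$ by (F3). The set $W'=W\cup\{y\}$ is a world of the expansion. Let $E=\Init'(W')$, computed in the expansion.

Every added argument contains $t\notin W'$, so $E\subseteq\Hold(W)$. As $E$ is also admissible in $\SB$, we get $E\subseteq\Init(W)$. Hence $\Conc(E)\subseteq W\setminus\inc{t}$. It follows that $E$ attacks neither $m_t$ nor any $b_w$.

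We claim that $E$ contains every argument $a$ that it defends and for which $\Prem(a)\subseteq W'$. No $b_w$ attacks such an $a$, so $a$ survives $W$, and hence $W'$. In particular, $U(a)\cap W'=\emptyset$, and $\Conc(a)$ is compatible with every member of $W'$. Moreover, $\Conc(a)$ is not self-incompatible, because $E\cup\{a\}$ is admissible. By (F3), $\Conc(a)\in W'$. Thus $E\cup\{a\}$ is an admissible subset of $\Hold'(W')$, and $a\in E$.

The claim shows that $E$ is weakly coherent. With Lemma \ref{lem:adequate}, it also shows that $W'$ is adequate with weak argument set $E$. So $E$ is confident. But $\{m_t\}$ is admissible and $m_t\notin E$, so $E$ is not preferred by (F2). This contradicts (iii).

\emph{(iii) implies (A2).} We now know that (A3) holds. Suppose (A2) fails for $u$ and $X$. As before, $u$ is not self-incompatible, so there is a world $W\supseteq X\cup\{u\}$. Put $Y=W\setminus\{u\}$. Since $X\subseteq Y$, no argument for $u$ survives $Y$.

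Apply Lemma \ref{lem:test} to $Y$ and $e=\ar{y}{y'}$, with $y,y'$ new and distinct and $U(e)=\{u\}$. Extend the resulting admissible set to a preferred extension of the expansion. By (iii) and Proposition \ref{prop:single}, it is contained in $\Hold'(W')$ for some world $W'$ of the expansion. So $Y\subseteq W'$ and $u\notin W'$.

By (F3), there is $t\in W'$ with $t\perp u$. Then $t\in V\setminus W$, and $t$ is not self-incompatible. By (A3) in $\SB$, some $b\in\Hold(W)$ has $\Conc(b)\perp t$. This $b$ survives $Y$ by (F1), so $\Conc(b)\neq u$. Hence $\Conc(b)\in Y\subseteq W'$, which contradicts the compatibility of $W'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
\emph{Upper bounds.} One computes $\Init(S)$ in polynomial time by starting from $\Hold(S)$ and repeatedly deleting arguments that the current set does not defend. By Lemma \ref{lem:adequate}, adequacy is decidable in polynomial time. So are admissibility, weak coherence and being a world. A violation of (A2) or (A3) can thus be guessed and checked, which gives the upper bound in (c).

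By Proposition \ref{prop:single}, all preferred extensions are confident if and only if for every admissible $E$ there is a world $W$ with $E\subseteq\Hold(W)$. All confident argument extensions are preferred if and only if the following holds: for every adequate $S$ with $\Init(S)$ weakly coherent, and every admissible $E\supsetneq\Init(S)$, there is an adequate $S'\supsetneq S$. Both are $\Pi_2^p$ conditions, which gives the upper bound in (a).

For (b), we show that maximality of an adequate $S$ can be tested in polynomial time in an articulate SBAF. For each $v\in V\setminus S$, start with $T=S\cup\{v\}$. As long as $T$ is compatible and $\Init(T)$ defends some $a\in\sarg(T)$ with $\Conc(a)\notin T$, add $\Conc(a)$ to $T$. If this ends in a compatible set, that set is adequate by Lemma \ref{lem:adequate}, and $S$ is not maximal.

Conversely, let $S'\supseteq S\cup\{v\}$ be adequate. Suppose $T\subseteq S'$ at some step, and let $a$ be the chosen argument. Lemma \ref{lem:art}(b), applied to $\Init(T)$ and $S'$, gives $U(a)\cap S'=\emptyset$ and $\Init(T)\subseteq\Init(S')$. So $\Conc(a)\in S'$ by Lemma \ref{lem:adequate}. The procedure therefore stays inside $S'$ and ends in a compatible set.

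By Theorem \ref{thm:corr}(a) and Proposition \ref{prop:single}, coincidence fails in an articulate SBAF exactly when there are a confident $S$ and an admissible $E\supsetneq\Init(S)$. This is now an NP condition.

\emph{Lower bound in (a).} Deciding the truth of $\forall\vec{x}\,\exists\vec{y}\,\varphi$, for $\varphi$ in conjunctive normal form, is $\Pi_2^p$-complete \cite{Stock}. Let $\varphi$ have clauses $C_1,\dots,C_k$ with $k\geq1$. We identify assignments with sets of literals.

The sentences are the literals over $\vec{x},\vec{y}$, together with $u_1,\dots,u_k,p,c,z$. Complementary literals are incompatible, and $u_j$ is incompatible with each literal of $C_j$. The arguments are:
\begin{itemize}
\item $m_p$, and $m_\ell$ for each literal $\ell$ over $\vec{x}$;
\item $a=\ar{p}{c}$, with $U(a)=\{u_1,\dots,u_k\}$;
\item an argument $d$ whose premises are all $u_j$ and all literals over $\vec{y}$, with conclusion $z$ and $U(d)=\{z\}$.
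\end{itemize}
The argument $d$ attacks only itself, and serves to put its premises in $V$. Apart from attacks on $d$, the only attacks are between minimal arguments for complementary literals. So the preferred extensions are the sets $E_\alpha=\{m_\ell\mid\ell\in\alpha\}\cup\{m_p,a\}$, where $\alpha$ is an assignment to $\vec{x}$.

Every world contains $p,c,z$, and hence the conclusion of each argument whose premises it contains. So all worlds are adequate, and they are the confident language extensions.

If a world $W$ contains some $u_j$, then $\Init(W)$ consists of $m_p$ and some arguments $m_\ell$. It supports and defends $a$, has no $u_i$ among its sentences, and omits $a$. So it is not weakly coherent.

A world containing no $u_j$ must, by (F3), contain a literal of every variable and a literal of every clause. These worlds are therefore exactly the sets $\alpha\cup\beta\cup\{p,c,z\}$, where $\alpha$ and $\beta$ are assignments to $\vec{x}$ and $\vec{y}$ that together satisfy $\varphi$. The weak argument set of such a world is $E_\alpha$. Thus the confident argument extensions are the $E_\alpha$ for which $\alpha$ extends to a model of $\varphi$. Coincidence holds if and only if the quantified formula is true.

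\emph{Lower bounds in (b) and (c).} Let $\varphi$ have non-empty clauses $C_1,\dots,C_k$ with $k\geq1$. The sentences are the literals over its variables, together with $s$ and $t$. Complementary literals are incompatible, and $s\perp t$. There are no undercutters. The arguments are $m_t$, all $m_\ell$, and for each $j$ the argument for $s$ whose premises are the complements of the literals of $C_j$. This SBAF is saturated. Its worlds are the sets $\alpha\cup\{s\}$ and $\alpha\cup\{t\}$, for assignments $\alpha$.

If $\varphi$ is unsatisfiable, each $\alpha$ falsifies a clause. Then $\Conc(\Hold(W))=W$ for every world $W$. So $\Hold(W)$ is admissible and (A3) holds. The SBAF is strongly articulate, and coincidence holds by Theorem \ref{thm:pref}.

If $\alpha$ satisfies $\varphi$, the only arguments with all premises in $\alpha\cup\{s\}$ are those of $E=\{m_\ell\mid\ell\in\alpha\}$. So this world is adequate, and $E$ is weakly coherent and confident. But $E\cup\{m_t\}$ is admissible. Hence coincidence fails, and the SBAF is not strongly articulate.
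\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trust}]
Let $S$ be trusting, and let $E=\warg(S)=\Init(S)$ defend $a$. An argument whose conclusion is incompatible with a premise of $a$ attacks $a$, and so is attacked by $E$. Hence $\Prem(a)\subseteq\Dfd(E)\subseteq S$. By Lemma \ref{lem:art}(b), $U(a)\cap S=\emptyset$. So $a\in R^S(E)=E$, and $E$ is complete.

Conversely, let $E$ be complete and put $S=\Dfd(E)$. By Lemma \ref{lem:art}, $S$ is compatible, $E\subseteq\Init(S)$, and $E$ defends all of $\Init(S)$. Completeness gives $\Init(S)=E$. Every argument that $E$ defends lies in $E$, and so has its conclusion in $S$. By Lemma \ref{lem:adequate}, $S$ is adequate and $\warg(S)=E$. Thus $S$ is trusting. By definition, every trusting set with weak argument set $E$ contains $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:doubt}]
(a) An admissible set of the doubt graph neither contains nor defends any $d_s$, since $d_s$ attacks itself. A set $E\subseteq A$ attacks $d_s$ exactly when $s\in\Sent(E)$. So $E$ defends $a\in A$ in the doubt graph exactly when it both supports and defends $a$ in $\SB$. Every set supports its own members, so the two frameworks have the same admissible sets.

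The complete extensions of the doubt graph are therefore the admissible sets of $\SB$ that contain every argument they support and defend. Such sets are always weakly coherent. If $\SB$ is transparent, every weakly coherent set is of this kind.

Suppose transparency fails for $E$ and $a$. Starting from $E$, repeatedly add an argument that the current set supports and defends, and that has no undercutter among the current sentences. By the fundamental lemma, this ends in a weakly coherent set $E'$. The argument $a$ is never added, because $U(a)$ meets $\Sent(E)$. Yet $E'$ supports and defends $a$, so $E'$ is not complete in the doubt graph.

(b) For articulate SBAFs, apply Lemma \ref{lem:art}(a) and (b) with $S=\Sent(E)$. If no undercutter is a premise, then any $u\in U(a)\cap\Sent(E)$ is a conclusion of $E$, so $E$ attacks $a$. An admissible set never attacks an argument that it defends.

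(c) One direction follows from (a), since $\emptyset$ is weakly coherent. For the other, take an AF $\langle B,\to\rangle$ and distinct sentences $p$ and $c_b$ for $b\in B$, with no incompatibilities. Represent $b$ by the argument $\ar{p}{c_b}$ with undercutters $\{c_{b'}\mid b'\to b\}$. This SBAF has the given attack graph and is transparent by (b). Every non-empty set of arguments supports every argument. By the proof of (a), its weakly coherent extensions are $\emptyset$ and the complete extensions of the AF.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:no}]
In an AF, two complete extensions with a common complete superset have a least one. Indeed, their union is admissible. Repeatedly adding defended arguments to it gives a complete extension, and this process never leaves any common complete superset.

Now take $m_s$, $m_t$, $a=\ar{s,t}{c}$ and $b=\ar{u}{x}$, with $U(a)=\{u\}$, $U(b)=\emptyset$ and no incompatibilities. There are no attacks. The sets $\{m_s\}$, $\{m_t\}$, $\{m_s,m_t,a\}$ and $\{m_s,m_t,b\}$ are weakly coherent. A least upper bound of the first two would lie in both of the last two, and so would equal $\{m_s,m_t\}$. This set is not weakly coherent, because it omits $a$.
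\end{proof}

\end{document}
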